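# Beating Treewidth for Inference on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Junction trees, and the neural architectures modeled on them, have a cost exponential in the treewidth of the input graph. Known lower bounds leave open whether the exponent must be linear in the treewidth on every graph. We show that it need not be. We construct graphs with $n$ nodes and treewidth $(1-o(1))n$ on which inference takes time $2^{o(n)}$, for every model with a fixed number of states and bounded potentials. The guarantee covers exact MAP inference with integer potentials. With real potentials, it covers approximate sampling and $(1\pm\xi)$-approximation of the partition function and marginals. The potentials may be chosen adversarially after the graph, and no weak-coupling assumption is made. It follows that a ReLU network with $2^{o(n)}$ parameters maps potentials to marginals on these graphs. The main tool is a sparsification theorem for weighted models. It rests on an incompressibility argument: if the near-optimal configurations varied freely on a densely interacting set of nodes, the rest of a random graph would reveal the edges inside that set.

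## I. Introduction

Inference in graphical models underlies node classification, structured prediction and combinatorial optimization on graphs. The standard exact method is the junction tree algorithm [2]. On a graph of treewidth $k$ with $q$ states per node, it uses tables of size $q^{k+1}$.

Talak, Hu, Peng and Carlone [1] build their neural tree on this algorithm and obtain a parameter bound exponential in the treewidth. They justify this dependence by the hardness of inference [3]. They also ask more generally how problem complexity, parameter complexity and graph properties are related.

The hardness results do not settle this question. They show that *some* graphs need an exponent linear in the treewidth, and that *all* graphs of large treewidth are hard to a lesser degree. It remains possible that on certain graphs every model can be solved with an exponent negligible compared to the treewidth. We prove that this happens.

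**Contribution.** We define sparse random graphs whose treewidth is almost that of the complete graph, but which split into small parts when a small fraction of the edges is removed (Section IV). Such a split gives only a rough approximation of the optimum, because the removed edges can touch almost every node and can decide which configuration is best.

To obtain exact answers, we prove that the near-optimal configurations of any bounded model cannot vary freely on a densely interacting set of nodes. We turn this into an algorithm that deletes states until the remaining interactions are sparse, and then solves the parts separately (Section V).

For every $q$ and $\delta>0$, this gives graphs of treewidth at least $(1-\delta)n$ on which inference takes time $2^{\delta n}$. It also gives neural networks of that size for the marginals (Section VI).

## II. Related Work

**Treewidth Lower Bounds.** Chandrasekaran, Srebro and Harsha [3] rule out inference in time polynomial in the treewidth on any family of unbounded treewidth. They assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and a grid-minor hypothesis, later proved in [4]. For an unbounded number of states, exponents $o(k/\log k)$ are conditionally excluded on every family [5], [6], and Marx conjectures that the logarithm can be removed. Tight conditional bounds with few states are known on specially constructed graphs [7]. For linear programs, a bound of $2^{\Omega(k)}$ on every graph is conjectured in [8], and proved there for proper minor-closed classes.

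**Faster Algorithms.** Williams [9] solves pairwise models with small integer weights in time about $q^{\omega n/3}$, where $\omega$ is the matrix multiplication exponent. This saves a constant factor in the exponent. The closest result to ours is that of Rosenthal [11], building on [10]. It beats treewidth by an unbounded factor for *average-case* subgraph isomorphism with hypercube patterns. We use the same gap between vertex cuts and edge cuts, which also appears in the proximity graphs of [12]. To our knowledge, no unbounded saving was known for worst-case potentials.

**Sparsification.** Hard constraints can be made sparse by the lemma of Impagliazzo, Paturi and Zane [13] or by containers [14]. These methods use the fact that one value can forbid another, which fails for soft potentials. Our replacement uses the pinning argument of [15], [16] and a weighted form of Pajor's shattering lemma [17]. Our treatment of cut edges is in the spirit of the additive approximations in [18], [19].

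**Networks for Optimization.** Linear programming lower bounds apply to input-convex networks [20], whereas efficient optimization algorithms can yield small unrestricted networks [21]. Our networks are unrestricted.

## III. Problem Statement and Preliminaries

**Problem.** A *model* on a graph $\mathcal G=(V,E)$ with $n$ nodes is a function
$$f(x)=\sum_{v\in V}\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v),\qquad x\in[q]^V .$$
On a triangle-free graph, these are exactly the $\mathcal G$-compatible functions of [1] with $q$ states. A model is *$B$-bounded* if all its potentials lie in $[-B,B]$. Inputs to algorithms are rationals with polynomially many bits.

A *cell* on $W\subseteq V$ is a product $\mathcal D=\prod_{v\in W}D_v$ of nonempty subsets of $[q]$. Unless stated otherwise, $W=V$. Given a cell, which encodes evidence, we want to:

- maximize $f$ on $\mathcal D$ (MAP inference);
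- estimate $Z(\mathcal D)=\sum_{x\in\mathcal D}e^{f(x)}$;
- sample from the distribution $e^{f(x)}/Z(\mathcal D)$ on $\mathcal D$.

A marginal is a ratio of two values of $Z$. We write
$$\mathrm{Opt}(\mathcal D,w)=\{x\in\mathcal D: f(x)\ge \max\nolimits_{\mathcal D}f-w\}.$$

**Interaction Strength.** Consider a cell on $W$. The *strength* of an edge $e=uv$ inside $W$ is
$$J_e=\max_{i,i'\in D_u,\ j,j'\in D_v}|\theta_e(i,j)-\theta_e(i',j)-\theta_e(i,j')+\theta_e(i',j')| .$$

**Definition 1 (Weightings).** Fix a constant $K\ge1$. A *$\sigma$-weighting* of a cell assigns weights $0\le c_e\le\min(1,J_e^2/\sigma^2)$ to its edges, with $\sum_{e\ni v}c_e\le K$ at every node. Its *mass* is $\sum_ec_e$. The *greedy* $\sigma$-weighting gives each edge, in a fixed order, the largest weight still allowed. The cell is *$\sigma$-sparse* if the greedy weighting has mass less than $\delta Kn$.

A *cube* is a cell whose factors all have size two. A set $\Sigma$ of configurations *shatters* a cube on $W$ if its projection $\Sigma|_W$ contains the cube.

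**Constants.** Given $q\ge2$ and $\delta\in(0,1/2)$, we choose constants in the following order.

1. Let $N=2^t\ge1/\delta$ be a power of two. Put $L=2\ln q$, $\alpha=\delta/(2N)$ and $\eta=\delta\alpha/(4q)$.
2. Take $\gamma$ and $K_0$ from Lemma 6. They depend only on $q,\alpha,\eta$. Put $\zeta=\gamma/200$ and $K=\max\{K_0,\,2/\gamma,\,(2L/\zeta)^2\}$.
3. Put $\beta=\delta/4$. For a multiple $d$ of $t$, put
$$r=\lceil\sqrt{2d\ln(2/\beta)}\,\rceil,\qquad \varepsilon=tr/d,\qquad \lambda=4C_0qN^{3/2}\sqrt{\varepsilon/\delta},$$
where $C_0$ is the absolute constant in Appendix A. Since $\varepsilon\to0$ as $d\to\infty$, we can fix $d$ so that
$$\varepsilon K\le\delta,\qquad \lambda\le\zeta/8,\qquad \lambda\sqrt K\le\delta. \tag{1}$$
4. Put $\Delta=8\cdot4^d/\beta^2$ and $a=1/(10q^2(\Delta+1))$.

Finally, $n$ is a sufficiently large multiple of $2^d$. In bounds of the form $q^{O(\delta n)}$, the hidden constant is absolute.

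## IV. Random Proximity Graphs

**Definition 2 (Random proximity graph).** Label $n$ nodes by points of $\{0,1\}^d$, using each label $n/2^d$ times. Join each pair of nodes whose labels have Hamming distance at most $r$, independently with probability $\Delta/n$.

Divide the $d$ coordinates into $d/t$ blocks of size $t$. Each block groups the nodes into $N$ *parts* of size $n/N\le\delta n$, according to their labels on that block. We call these the *coordinate partitions*.

**Lemma 3 (Cuts and treewidth).** For any nonnegative edge weights, some coordinate partition cuts at most an $\varepsilon$ fraction of the total weight. With probability $1-o(1)$, the graph has at most $\Delta n$ edges, at most $\sqrt n$ triangles, and treewidth at least $(1-3\beta)n-1$.

*Proof:* See Appendix B.

The next result is the central one. It holds for all models at once, so the potentials may depend on the graph.

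**Theorem 4 (No dense shattered cube).** With probability $1-o(1)$, the following holds for every $n^a$-bounded model, every cell $\mathcal D$, and every $\sigma\in\{1,2,4,\dots\}$ with $\sigma\le n$. The set $\mathrm{Opt}(\mathcal D,\zeta n\sigma\sqrt K)$ shatters no cube that has a $\sigma$-weighting of mass at least $\gamma Kn$.

*Proof:* See Appendix C.

If every point of a cube on $W$ extends to a near-optimal configuration, the rest of the model must almost cancel the interactions inside $W$. The rest of the model then tells us where the edges inside $W$ are. Locating a random edge takes about $\log n$ bits, and the rounded potentials contain too few bits to locate $n$ of them.

From now on, $\mathcal G$ is a graph satisfying Lemma 3 and Theorem 4. The algorithms receive its labels and the constants of Section III.

## V. Inference Algorithm

We first show how to approximate a model on a sparse cell. We then show how to delete states when no dense cube is shattered. The algorithm alternates these two steps.

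### A. Boxes

Given a partition $V_1,\dots,V_N$, a *box* is a product $\prod_iS_i$ of explicitly listed sets $S_i\subseteq[q]^{V_i}$. A *separable* function $\sum_if_i(x_{V_i})$ can be maximized on a box one part at a time. Its exponential can be summed and sampled in the same way.

**Lemma 5 (Boxes).** Let $\mathcal D$ be $\sigma$-sparse and put $w=\lambda n\sigma\sqrt K$. The following can be computed in time $q^{O(\delta n)}$.

1. A partition of $\mathcal D$ into $q^{O(\delta n)}$ boxes. On each box, $f$ is an explicit separable function plus a remainder whose values differ by at most $w$. If $\sigma=1$ and the potentials are integers, the remainder is zero.
2. For any $A\subseteq V$ with $|A|\le\delta n$, a set $\Sigma$ with
$$\mathrm{Opt}(\mathcal D,Ln)|_A\subseteq\Sigma\subseteq\mathrm{Opt}(\mathcal D,Ln+2w)|_A .$$

*Proof:* See Appendix D.

### B. Deleting States

A subcell $\prod_v D'_v\subseteq\prod_v D_v$ *deletes* $\sum_v|D_v\setminus D'_v|$ states.

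**Lemma 6 (Covering).** For $q\ge2$ and $\alpha,\eta\in(0,1)$, there are $\gamma>0$ and $K_0$ such that the following holds for all $K\ge K_0$ and all large $n$.

Let $|A|\le n$, and let $\mathcal D$ be a cell on $A$ with a $\sigma$-weighting of mass at least $\alpha Kn$. Suppose $\Sigma\subseteq\mathcal D$ shatters no cube with a $\sigma$-weighting of mass at least $\gamma Kn$. Then $\Sigma$ is covered by at most $2^{\eta n}$ subcells, each deleting at least $\alpha n/4$ states. They can be found in time $q^{O(|A|)}\mathrm{poly}(n)$.

*Proof:* See Appendix E.

### C. Sparsification

> **Algorithm 1:** $\texttt{sparsify}(\mathcal D)$
>
> 1. If $\mathcal D$ is $1$-sparse, output $\mathcal D$ and return.
> 2. Let $\sigma$ be the least of $1,2,4,\dots$ for which $\mathcal D$ is $2\sigma$-sparse.
> 3. Among the parts of all coordinate partitions, choose the part $A$ containing the most mass of the greedy $\sigma$-weighting.
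> 4. Compute $\Sigma$ by Lemma 5(2), applied at scale $2\sigma$.
> 5. Cover $\Sigma$ by Lemma 6. Extend each subcell by the factors $D_v$ for $v\notin A$, and call $\texttt{sparsify}$ on it.

At the scale chosen in line 2, the cell is sparse enough to be approximated and dense enough for states to be deleted.

**Theorem 7 (Sparsification).** For every $n^a$-bounded model and every cell $\mathcal D$, Algorithm 1 runs in time $q^{O(\delta n)}$. It outputs at most $2^{\delta n}$ subcells, all $1$-sparse, whose union contains $\mathrm{Opt}(\mathcal D,Ln)$.

*Proof:* See Appendix F.

To perform inference, we apply Lemma 5(1) to every output cell and then optimize or sample over the resulting boxes.

## VI. Complexity of Inference

**Theorem 8 (Inference below treewidth).** For every $q\ge2$ and $\delta>0$, there are $\Delta,a>0$ with the following property. For infinitely many $n$, there is a triangle-free graph with $n$ nodes, at most $\Delta n$ edges and treewidth at least $(1-\delta)n$, such that for every $n^a$-bounded model on it and every cell $\mathcal D$:

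1. If the potentials are integers, a deterministic algorithm finds an exact maximizer of $f$ on $\mathcal D$ in time $2^{\delta n}$.
2. For any $\xi\in(0,1)$, a randomized algorithm estimates $Z(\mathcal D)$ within a factor $1\pm\xi$, with probability at least $3/4$, in time $2^{\delta n}\mathrm{poly}(1/\xi)$. In the same time, it samples from the model on $\mathcal D$ within total variation distance $\xi$.

*Proof:* See Appendix F.

**Corollary 9.** There is a sequence of graphs with $n\to\infty$ nodes and treewidth $(1-o(1))n$ on which, for every fixed $q$ and all $2^{\sqrt{\log n}}$-bounded models, the tasks of Theorem 8 take time $2^{o(n)}\mathrm{poly}(1/\xi)$.

**Corollary 10 (Parameter complexity).** For each graph in this sequence, each fixed $q$ and each $\xi\in(0,1)$, there is a ReLU network with $2^{o(n)}\mathrm{poly}(1/\xi)$ parameters that maps the real potentials of any $2^{\sqrt{\log n}}$-bounded model to all its node marginals, with error at most $\xi$.

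*Proof:* See Appendix G.

**Remark 11 (Comparison with junction trees).** Every tree decomposition of these graphs has a bag containing almost all the nodes. The junction tree algorithm therefore costs $q^{(1-o(1))n}$, essentially the cost of enumeration. The models covered include Max-Cut on every subgraph, and $\pm1$ spin glasses with arbitrary signs and bounded fields at any fixed temperature.

**Remark 12 (Scope).** The number of states is small compared with the graph, so Marx's conjecture [5] is not refuted. The algorithm branches on the potentials and does not give a single small linear program, so the conjecture in [8] is not refuted either. The partition function is approximated, not computed exactly. The constants are far too large for practical use.

## VII. Conclusion

Treewidth does not determine the exponent of inference on a given graph, even up to a constant factor and even against worst-case bounded potentials. The same holds for the number of parameters a neural network needs to compute marginals. Two questions remain: whether the bound on the potentials can be removed, and which graph parameter gives the correct exponent for a fixed number of states.

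## Appendix

### A. Notations and Standard Inequalities

An *$s$-random subset* contains each element independently with probability $s$. Entropies use natural logarithms. The *total correlation* of a random vector $Y$ is $\mathrm{TC}(Y)=\sum_vH(Y_v)-H(Y)$. It equals the Kullback–Leibler divergence of the law of $Y$ from the product of its marginals. It does not increase when coordinates are dropped.

We use three standard inequalities (see [22]).

- *McDiarmid.* Suppose changing the $i$th of several independent variables changes $F$ by at most $b_i$. Then each tail of $F-\mathbb EF$ beyond $u$ has probability at most $\exp(-2u^2/\sum_ib_i^2)$.
- *Khintchine.* For independent uniform signs $y_v$, we have $\mathbb E|\sum_vb_vy_v|\ge\|b\|_2/\sqrt3$.
- *Sudakov.* Suppose the points of a finite Euclidean set $T$ have pairwise distances at least $\tau$. Then $\tau\sqrt{\ln|T|}\le C_0\,\mathbb E\max_{y\in T}\langle g,y\rangle$, where $g$ is standard Gaussian and $C_0$ is absolute.

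### B. Proof of Lemma 3

An edge is cut by at most $r$ of the $d/t$ coordinate partitions. Averaging gives the first claim. The expected numbers of edges and triangles are at most $\Delta n/2$ and $\Delta^3/6$. Chernoff's and Markov's inequalities give the stated counts.

Any two subsets of $\{0,1\}^d$ of measure at least $\beta/2$ are within distance $r$. Indeed, let $F$ be the distance to the first set and put $u=\sqrt{d\ln(2/\beta)/2}$. McDiarmid's inequality gives $\mathbb EF\le u$. It also shows that the minimum of $F$ on the second set is at most $\mathbb EF+u\le r$.

Let $X,Y$ be disjoint sets of at least $\beta n$ nodes, and put $m=n/2^d$. The labels carried by at least $\beta m/2$ nodes of $X$ have measure at least $\beta/2$, and likewise for $Y$. Hence at least $\beta^2m^2/4$ pairs between $X$ and $Y$ are eligible to be edges. The probability that none is an edge is at most $\exp(-\Delta\beta^2m^2/(4n))=e^{-2n}$. There are at most $3^n$ choices of $(X,Y)$. So with probability $1-o(1)$, every such pair is joined by an edge.

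Now take any tree decomposition. Any two connected sets of at least $\beta n$ nodes intersect or are adjacent, so their subtrees of bags intersect. By the Helly property of subtrees, one bag $S$ meets all such sets. Every component of $\mathcal G-S$ then has fewer than $\beta n$ nodes.

If $n-|S|\ge3\beta n$, some union $X$ of these components has size between $\beta n$ and $2\beta n$. The other components contain at least $\beta n$ nodes and have no edge to $X$, a contradiction. Thus $|S|>(1-3\beta)n$. $\square$

### C. Proof of Theorem 4

The proof has three steps. We bound the coefficients of a small quadratic polynomial. We then turn a dense shattered cube into a short list of node pairs containing many edges. Finally, we show that no such list exists.

**1) Coefficients.** Let $R$ be a multilinear polynomial of degree at most two on $\{\pm1\}^W$. Let $R_{uv}$ be its coefficient of $y_uy_v$, and put $\rho_u=(\sum_vR_{uv}^2)^{1/2}$. We need the following form of Littlewood's mixed-norm inequality:
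$$\sum_u\rho_u\le7\|R\|_\infty. \tag{2}$$
For $I\subseteq W$ and independent uniform signs $s,s'$, we have
$$\sum_{u\in I,\,v\notin I}R_{uv}y_uy_v=\mathbb E\,[ss'R(sy_I,s'y_{W\setminus I})]\le\|R\|_\infty .$$
Choose $y_{W\setminus I}$ at random and then $y_I$ optimally. Khintchine's inequality gives
$$\sum_{u\in I}\Big(\sum_{v\notin I}R_{uv}^2\Big)^{1/2}\le\sqrt3\,\|R\|_\infty .$$
For uniformly random $I$, the left side has expectation at least $\frac14\sum_u\rho_u$. This proves (2).

**2) The list.** Assume $|E|\le\Delta n$ and put $w=\zeta n\sigma\sqrt K$. Suppose $\mathrm{Opt}(\mathcal D,w)$ shatters a cube on $W$ that has a $\sigma$-weighting $c$ of mass at least $\gamma Kn$. Identify the cube with $\{\pm1\}^W$. In this step, strengths refer to the cube.

Write $f=f_0+h$, where $h$ is the sum of the edge potentials inside $W$. On the cube, $h$ has degree at most two. Its quadratic coefficients satisfy $|h_e|=J_e/4$ on edges and vanish on non-edges. Define
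$$g(y)=\max\{f_0(x):x\in\mathcal D,\ x_W=y\},\qquad f^*=\max\nolimits_{\mathcal D}f .$$
Shattering gives $\|g+h-f^*\|_\infty\le w$.

Round the potentials of $f_0$ toward zero to multiples of $n^{-a}$, and let $\hat g$ be the resulting version of $g$. For large $n$,
$$\|\hat g-g\|_\infty\le(\Delta+1)n^{1-a}\le w .$$
Let $h'$ minimize $\|\hat g+h'\|_\infty$ among polynomials of degree at most two, with ties broken by a fixed rule. The polynomial $h-f^*$ achieves at most $2w$. Hence $R=h-f^*-h'$ has $\|R\|_\infty\le4w$, and (2) gives $\sum_u\rho_u\le28w$.

Put $\tau=\sigma n^{-0.1}$, and let $\Lambda$ be the set of pairs $uv$ in $W$ with $|h'_{uv}|\ge\tau$. We claim that
$$|\Lambda|\le n^{1.7}\qquad\text{and}\qquad|\Lambda\cap E|\ge n. \tag{3}$$

A non-edge in $\Lambda$ has $|R_{uv}|\ge\tau$. The number of these at $u$ is at most $\min(n,\rho_u^2/\tau^2)\le\sqrt n\,\rho_u/\tau$. Therefore
$$|\Lambda|\le\Delta n+28\zeta\sqrt K\,n^{1.6}\le n^{1.7}.$$

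An edge $e\notin\Lambda$ inside $W$ has $J_e\le4(\tau+|R_e|)$, so $c_e\le32n^{-0.2}+32R_e^2/\sigma^2$. The total weight at $u$ is at most $K$. Hence the weight at $u$ of edges outside $\Lambda$ is at most
$$32n^{-0.2}\deg(u)+\min(K,\,32\rho_u^2/\sigma^2)\le32n^{-0.2}\deg(u)+6\sqrt K\rho_u/\sigma .$$
Sum over $u$ and divide by two. The mass outside $\Lambda$ is at most
$$32\Delta n^{0.8}+84\zeta Kn\le\gamma Kn/2 .$$
So the edges in $\Lambda$ carry mass at least $\gamma Kn/2\ge n$. Each has weight at most one, which proves (3).

**3) Counting.** Fix $W$, and condition on all edges not contained in $W$. We may assume there are at most $\Delta n$ of them. The list $\Lambda$ is now determined by $\mathcal D$, the cube, $\sigma$ and the rounded potentials of $f_0$. Its definition does not involve the edges inside $W$.

There are at most $q^2(\Delta+1)n$ rounded entries, each with at most $3n^{2a}$ possible values. By the choice of $a$, there are at most $2^{O(n)}n^{0.2n}$ possible lists. Here the hidden constants depend on $q$ and $\Delta$.

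The edges inside $W$ are still independent, each with probability at most $\Delta/n$. A fixed list therefore satisfies (3) with probability at most
$$\binom{\lfloor n^{1.7}\rfloor}{n}(\Delta/n)^n\le(e\Delta)^n\,n^{-0.3n}.$$
Summing over the lists and over the $2^n$ sets $W$ gives $2^{O(n)}n^{-0.1n}=o(1)$. $\square$

### D. Proof of Lemma 5

**1) Removing strong cut edges.** Let $U_0$ be the set of nodes with total weight $K$ in the greedy weighting. Sparsity gives $|U_0|\le2\delta n$. Every edge avoiding $U_0$ received its full weight $\min(1,J_e^2/\sigma^2)$, and these weights sum to at most $Kn$. Choose a coordinate partition $V_1,\dots,V_N$ that cuts at most $\varepsilon Kn$ of this weight.

At most $\varepsilon Kn\le\delta n$ cut edges avoiding $U_0$ have $J_e\ge\sigma$. Add one endpoint of each to $U_0$, obtaining a set $U$ with $|U|\le3\delta n$. The set $F$ of cut edges avoiding $U$ satisfies
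$$J_e<\sigma\ \ \text{for } e\in F,\qquad\sum_{e\in F}J_e^2\le\varepsilon Kn\sigma^2. \tag{4}$$

For $e=uv\in F$, choose reference states $i_0\in D_u$ and $j_0\in D_v$. Up to unary terms and a constant, $\theta_e$ equals
$$\theta_e(i,j)-\theta_e(i_0,j)-\theta_e(i,j_0)+\theta_e(i_0,j_0),$$
which is bounded by $J_e$ on $D_u\times D_v$. So, after fixing $x_U$, we can write
$$f(x)=\sum_if_i(x_{V_i})+z^{\mathsf T}Mz .$$
Here $z$ is the concatenated one-hot encoding of $x$, so $\|z\|_2=\sqrt n$. The matrix $M$ is symmetric, with $\|M\|_F\le q\sigma\sqrt{\varepsilon Kn}$. If $\sigma=1$ and the potentials are integers, (4) forces $M=0$.

**2) Forming boxes.** Write $z=\sum_iz_i$, where $z_i$ is supported on the coordinates of $V_i$. Put $\tau=C_0\|M\|_F\sqrt{N/\delta}$. For each $i$, enumerate the vectors $Mz_i$ and greedily choose a maximal subset with pairwise distances greater than $\tau$. We have
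$$\mathbb E\max_{z_i}\langle g,Mz_i\rangle\le\sqrt n\,\mathbb E\|Mg\|_2\le\sqrt n\,\|M\|_F .$$
By Sudakov's inequality, at most $e^{\delta n/N}$ vectors are chosen. If $M=0$, exactly one is chosen.

Group the configurations of $V_i$ into classes by their nearest chosen vector. A box fixes $x_U$ and one class in each part. There are at most $q^{3\delta n}e^{\delta n}$ boxes. For two points in the same box,
$$|z^{\mathsf T}Mz-z'^{\mathsf T}Mz'|\le\|z+z'\|_2\,\|M(z-z')\|_2\le2\sqrt n\cdot2N\tau\le w .$$
This proves the first statement.

**3) Projections.** Fix $y\in\mathcal D|_A$. In each box that meets $\{x_A=y\}$, maximize the separable part subject to $x_A=y$, and evaluate $f$ at the maximizer. Let $\varphi(y)$ be the best value found. It is attained by an extension of $y$, and it is within $w$ of the value of the best extension. Hence
$$\Sigma=\{y:\varphi(y)\ge\max\varphi-Ln-w\}$$
satisfies both inclusions. Every enumeration above has size $q^{O(\delta n)}$. $\square$

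### E. Proof of Lemma 6

We show that, after conditioning on a few coordinates, a sparse random set of coordinates is almost independent. If most nodes still had no rare state, a dense cube would be shattered. So many nodes have a rare state, and we delete those states.

Nodes with $|D_v|=1$ carry no weight, so we remove them from $A$. Choose $p\in(0,\alpha/16]$ so small that
$$q^{4pn}\sum_{j\le4pn}\binom nj\le2^{\eta n/2}.$$
Put
$$\alpha'=\frac{\alpha}{2q^4},\quad \ell=\Big\lceil\frac{512\ln q}{p^4\alpha'^2}\Big\rceil,\quad s=\frac p\ell,\quad K_0=\frac1s,\quad\gamma=\frac{p^2s^2\alpha'}4 .$$

**1) Weighted shattering.** Let $\nu$ be a product measure on a cell on $T$. For each $v\in T$, fix a pair $\pi_v$ of states, each of probability at least $p$. For a $p$-random subset $W\subseteq T$ and any set $\Gamma$ of configurations, we claim
$$\nu(\Gamma)\le\Pr\Big[\Gamma\text{ shatters }\prod_{v\in W}\pi_v\Big]. \tag{5}$$
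We use induction on $|T|$. If $T$ is empty, both sides are the indicator that $\Gamma\ne\emptyset$.

Otherwise fix $v\in T$. Let $\Gamma_0=\Gamma|_{T\setminus\{v\}}$, and let $\Gamma_1\subseteq\Gamma_0$ consist of the points that extend into $\Gamma$ by both states of $\pi_v$. The extensions of a point outside $\Gamma_1$ have probability at most $1-p$. Thus
$$\nu(\Gamma)\le(1-p)\,\nu(\Gamma_0)+p\,\nu(\Gamma_1).$$
If $v\notin W$, it suffices that $\Gamma_0$ shatter the cube on $W$. If $v\in W$, it suffices that $\Gamma_1$ shatter the cube on $W\setminus\{v\}$. The induction hypothesis now gives (5).

**2) Pinning.** Let $X$ be uniform on $\Sigma$. Let $T_1,\dots,T_\ell$ be independent $s$-random subsets of $A$. Put $S_i=\bigcup_{j<i}T_j$ and
$$g_i=s\sum_v\mathbb E\,H(X_v\mid X_{S_i})=\mathbb E\sum_{v\in T_i}H(X_v\mid X_{S_i}),$$
where the first expression also defines $g_{\ell+1}$. Order the nodes. By the chain rule, and because conditioning reduces entropy,
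$$\mathbb E\,H(X_{T_i}\mid X_{S_i})=s\sum_v\mathbb E\,H(X_v\mid X_{S_i},X_{T_i\cap\{u<v\}})\ge g_{i+1}.$$
The differences $g_i-g_{i+1}$ sum to at most $sn\ln q$. So for some $i$, the independent random sets $S=S_i$ and $T=T_i$ satisfy
$$\mathbb E\,\mathrm{TC}(X_T\mid X_S)\le\frac{sn\ln q}{\ell},\qquad\mathbb E|S|\le pn. \tag{6}$$

**3) Many nodes have a rare state.** Condition on $S$ and $X_S$. Call a state in $D_v$ *rare* if its conditional probability is less than $p$. Call $v$ *free* if it has no rare state. Call $(S,X_S)$ *bad* if fewer than $\alpha n/2$ nodes have a rare state. We show that this has probability at most $1/4$.

Fix a bad pair, and let $c$ be the given weighting. The edges between free nodes have mass at least $\alpha Kn/2$. Choose a uniformly random pair $\pi_v\subseteq D_v$ at every free node. Each such edge keeps its full strength on these pairs with probability at least $q^{-4}$. So we can fix the pairs in such a way that the edges keeping their strength have mass at least $\alpha'Kn$.

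Put $b_e=c_e/K$ on these edges and $b_e=0$ elsewhere. Then
$$\sum_eb_e\ge\alpha'n,\qquad\sum_{e\ni v}b_e\le1,\qquad b_e\le1/K\le s .$$
Write $b(T)$ for the weight inside $T$, and put $b(v,T)=\sum_{u\in T}b_{uv}$. By McDiarmid's inequality, $b(T)\ge s^2\alpha'n/2$ with probability $1-o(1)$. Also,
$$\mathbb E\sum_{v\in T}b(v,T)^2\le s\sum_v\Big(s^2+s\sum_ub_{uv}^2\Big)\le2s^3n .$$
So, with probability at least $1/2$ over $T$,
$$b(T)\ge s^2\alpha'n/2\qquad\text{and}\qquad\sum_{v\in T}b(v,T)^2\le8s^3n .$$

Fix such a $T$. Let $T'$ be its set of free nodes, and let $W$ be a $p$-random subset of $T'$. Then $\mathbb E\,b(W)=p^2b(T)\ge2\gamma n$. McDiarmid's inequality gives
$$\Pr[b(W)<\gamma n]\le\exp\Big(-\frac{\gamma^2n}{4s^3}\Big)=\exp\Big(-\frac{p^4\alpha'^2sn}{64}\Big). \tag{7}$$

Let $\Gamma$ be the conditional support of $X_{T'}$, and let $\nu$ be the product of its conditional marginals. By hypothesis, $\Gamma$ can shatter $\prod_{v\in W}\pi_v$ only if $b(W)<\gamma n$. A distribution supported on $\Gamma$ has divergence at least $-\ln\nu(\Gamma)$ from $\nu$. Thus (5) and (7) give, under the conditioning,
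$$\mathrm{TC}(X_T)\ge\mathrm{TC}(X_{T'})\ge-\ln\nu(\Gamma)\ge p^4\alpha'^2sn/64 .$$
Comparing with (6), we obtain
$$\Pr[\text{bad}]\le\frac{128\ln q}{\ell p^4\alpha'^2}\le\frac14 .$$

**4) Covering.** For each pair $(S,X_S)$, designate the least rare state at every non-free node. In expectation, $X$ takes a designated state at no more than $pn$ nodes. By Markov's inequality and step 3, the following hold together with probability at least $1/4$:

- the pair $(S,X_S)$ is not bad;
- $|S|\le4pn$;
- $X$ takes a designated state at no more than $4pn$ nodes.

So some fixed $S$ with $|S|\le4pn$ has these properties for at least a quarter of $\Sigma$.

For each value $x_S$ that is not bad, and each set $I\subseteq A$ with $|I|\le4pn$, form the subcell that deletes the designated states outside $I$. Each such subcell deletes at least $\alpha n/2-4pn\ge\alpha n/4$ states. There are at most $2^{\eta n/2}$ of them, and they cover at least a quarter of $\Sigma$.

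The hypothesis also holds for the uncovered remainder. Repeating $O(n\log q)$ times covers $\Sigma$ with at most $2^{\eta n}$ subcells. In each round, we find $S$ by trying all subsets of $A$ and computing conditional probabilities by counting. This takes time $q^{O(|A|)}\mathrm{poly}(n)$. $\square$

### F. Proof of Theorems 7 and 8

**1) Sparsification.** Consider a call on a cell $\mathcal D'$ that is not $1$-sparse. Since $J_e\le4n^a$ and $|E|\le\Delta n$, the cell is sparse at every scale of at least $n$. So line 2 finds $\sigma\le n$. By minimality, the greedy $\sigma$-weighting has mass at least $\delta Kn$. By Lemma 3 and $\varepsilon\le1/2$, the part $A$ contains mass at least $\delta Kn/(2N)=\alpha Kn$.

By (1) and the choice of $K$,
$$Ln+4\lambda n\sigma\sqrt K\le\zeta n\sigma\sqrt K .$$
The set in line 4 therefore satisfies
$$\mathrm{Opt}(\mathcal D',Ln)|_A\subseteq\Sigma\subseteq\mathrm{Opt}(\mathcal D',\zeta n\sigma\sqrt K)|_A .$$
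By Theorem 4, Lemma 6 applies to $\Sigma$. The subcells in line 5 cover $\mathrm{Opt}(\mathcal D',Ln)$, which contains $\mathcal D'\cap\mathrm{Opt}(\mathcal D,Ln)$. Hence no point of $\mathrm{Opt}(\mathcal D,Ln)$ is lost.

Each level deletes at least $\alpha n/4$ of the at most $qn$ states, so the depth is at most $4q/\alpha$. The number of output cells is at most $2^{4q\eta n/\alpha}=2^{\delta n}$. Each call takes time $q^{O(\delta n)}$. This proves Theorem 7.

**2) MAP inference.** Apply Lemma 5(1) with $\sigma=1$ to all output cells. This gives $R=q^{O(\delta n)}$ boxes. Their union $\Omega$ satisfies $\mathrm{Opt}(\mathcal D,Ln)\subseteq\Omega\subseteq\mathcal D$. For integer potentials, $f$ is separable on each box. Maximizing over every box gives an exact maximizer.

**3) Counting and sampling.** The configurations outside $\Omega$ contribute at most $q^ne^{-Ln}Z(\mathcal D)=q^{-n}Z(\mathcal D)$.

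On each box $B$, the remainder varies by at most $\lambda n\sqrt K\le\delta n$. By evaluating it at one point, we obtain a separable function $f_B$ with $f\le f_B\le f+2\delta n$ on $B$. Compute $Z_B=\sum_{x\in B}e^{f_B(x)}$ one part at a time.

Draw $B$ with probability proportional to $Z_B$. Then draw $x\in B$ with probability proportional to $e^{f_B(x)}$. Accept $x$ with probability
$$\frac{e^{f(x)}}{\sum_{B'\ni x}e^{f_{B'}(x)}}\in\big[e^{-2\delta n}/R,\ 1\big].$$
An accepted point has the law of the model conditioned on $\Omega$. The overall acceptance probability is $\sum_{x\in\Omega}e^{f(x)}\big/\sum_BZ_B$.

If $\xi\ge q^{-n/2}$, then $O(Re^{2\delta n}/\xi^2)$ trials give both the estimate and the sample. For smaller $\xi$, direct enumeration takes time $\mathrm{poly}(n,1/\xi)$. Precision $\mathrm{poly}(n,\log(1/\xi))$ suffices throughout.

**4) The final graph.** Delete one edge from each triangle. Each deletion lowers the treewidth by at most one, so the treewidth remains at least
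$$(1-3\beta)n-1-\sqrt n\ge(1-\delta)n .$$
A model on the new graph is a model on $\mathcal G$ with some potentials equal to zero. Finally, run the whole construction with $\delta$ divided by a sufficiently large multiple of $\log q$. This turns $q^{O(\delta n)}$ into the stated $2^{\delta n}$. $\square$

### G. Proof of Corollaries 9 and 10

For each $j\ge2$, apply Theorem 8 with $q=j$ and $\delta=1/j$. Take $n$ large enough that $n^a\ge2^{\sqrt{\log n}}$. A model with fewer than $j$ states is handled by restricting to a cell. This proves Corollary 9.

For Corollary 10, let $m\le q^2n^2$ be the number of potential entries. A partial derivative of a marginal is a covariance of two indicators, so its absolute value is at most one. Changing every entry by at most $h$ therefore changes a marginal by at most $mh$. Choose a power of two $h$ between $\xi/(4m)$ and $\xi/(2m)$.

Potentials on the grid $h\mathbb Z$ have encodings of length $\mathrm{poly}(n,\log(1/\xi))$. Amplify the algorithm until one random string works for all such inputs, and fix that string [23]. This gives a Boolean circuit of size $2^{o(n)}\mathrm{poly}(1/\xi)$ that computes the marginals on the grid within $\xi/2$. ReLU units simulate its gates with constant overhead.

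For real inputs we take a median of shifted copies, an idea used in [24]. Use $2m+1$ copies of the circuit. Copy $i$ compares each input with the thresholds in $h(\mathbb Z+i/(2m+1))$ that lie in the input range. From these comparisons it selects an admissible grid point within $h$ of the input.

Two ReLU units perform a comparison exactly unless the input is within $h/(4m+4)$ of the threshold. Each input is this close to a threshold in at most one copy. Hence at least $m+1$ copies return every marginal within $\xi$, and so does the coordinatewise median. The median is computed by a sorting network of minimum and maximum gates, each made of a constant number of ReLU units. $\square$
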